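# The exact threshold for linear convergence of the Gradient Sampling method

Claude

*Autonomous unpublished manuscript*

**Abstract** Helou, Santos and Simões proved that, near a suitable minimizer of a finite max-function, an iteration of the Gradient Sampling method contracts the optimality gap whenever its sample is favorable. We obtain almost sure rates for the whole sequence of iterates, with no hypothesis on the samples. Let the reduction factors of the sampling radius and of the stationarity tolerance satisfy $\theta_\epsilon=\theta_\nu^q$. At nondegenerate minimizers, convergence is linear for every $q\le2$. For $q>2$ the gap is $O(k^{-2/(q-2)})$, and this order is attained by a convex function of three variables. We also prove linear convergence without affine independence or strict complementarity, when $q\le1$ and $\theta_\epsilon$ is close enough to one.

**Keywords** nonsmooth optimization · gradient sampling · linear convergence · lower bounds

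**Mathematics Subject Classification** 90C30 · 65K05

## 1 Introduction

The Gradient Sampling (GS) method of Burke, Lewis and Overton [1] has a well-developed global convergence theory [2,3]. The closest earlier result on its speed is [4, Theorem 4.1], which treats a maximum of $C^2$ functions with affinely independent active gradients. It shows that a late line search iteration reduces the optimality gap by a fixed factor if two conditions hold: the sample meets every piece active at the minimizer $x_*$, and it lies within a small multiple of $\|x_k-x_*\|^2$ of the iterate. The frequency of such iterations is not estimated, so no rate in $k$ follows. To enforce the second condition, [4] recommends $\theta_\epsilon=\theta_\nu^q$ with $q>2$.

Later work has taken two directions. Gebken [5] bounds the distance to the minimizer in terms of the radius and the tolerance. Kong and Lewis [6] introduced a stronger growth condition that gives nearly linear convergence of an idealized Goldstein method, and Lewis and Pirani [7] verified it for further classes of piecewise smooth functions. Such estimates do not bound the number of GS iterations between reductions of the radius. The second direction concerns other algorithms. Davis and Jiang [8] obtain a nearly linear rate under quadratic growth and a nondegenerate smooth substructure, and bundle-type methods converge linearly on convex piecewise smooth functions with quadratic growth [9,10].

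We study the algorithm of [4] unchanged and count every iteration. At nondegenerate minimizers we determine its worst-case order of convergence for every choice of parameters: it is linear for $q\le2$, and exactly $k^{-2/(q-2)}$ for $q>2$. Thus the range recommended in [4] is precisely the one in which linear convergence can fail. We then prove a linear rate at degenerate minimizers, where active gradients may be affinely dependent or equal and multipliers may vanish or be nonunique.

Section 2 recalls the algorithm. Section 3 gives the example that proves the lower bound, and Section 4 proves the upper bounds. Section 5 discusses the choice of parameters, and Section 6 concludes.

We use the following notation:

- $\operatorname{co}\mathcal X$ is the convex hull of $\mathcal X$;
- $\mathcal B(x,r)$ is the open ball of the Euclidean norm $\|\cdot\|$;
- $\Delta_k:=f(x_k)-f(x_*)$ is the optimality gap;
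- $c$ and $C$ are positive deterministic constants, which may change between occurrences.

## 2 GS algorithm

Consider the problem
$$\min_{x\in\mathbb R^n}\Big(f(x):=\max_{1\le i\le p}\phi_i(x)\Big),\qquad \phi_i\in C^2 .$$
An index $i$ is *active* at $x$ if $\phi_i(x)=f(x)$. The set $\mathcal D$ where $f$ is differentiable has full measure. At $x\in\mathcal D$ we have $\nabla f(x)=\nabla\phi_i(x)$ for every active $i$.

The following is Algorithm 1 of [4] without its stopping test.

> **Algorithm 1** (nonnormalized GS).
>
> **Step 0.** Fix $x_0\in\mathcal D$, $m\ge n+1$, $\epsilon_0,\nu_0>0$ and $\theta_\epsilon,\theta_\nu,\beta,\gamma\in(0,1)$. Set $k=0$.
>
> **Step 1.** Draw $x_{k,1},\dots,x_{k,m}$ independently and uniformly from $\mathcal B(x_k,\epsilon_k)$.
>
> **Step 2.** Let $g_k$ be the shortest vector of $\operatorname{co}\{\nabla f(x_k),\nabla f(x_{k,1}),\dots,\nabla f(x_{k,m})\}$.
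>
> **Step 3.** If $\|g_k\|<\nu_k$, set $(x_{k+1},\epsilon_{k+1},\nu_{k+1})=(x_k,\theta_\epsilon\epsilon_k,\theta_\nu\nu_k)$ and go to Step 6. Otherwise keep the radius and the tolerance.
>
> **Step 4.** Let $t_k$ be the largest $t\in\{1,\gamma,\gamma^2,\dots\}$ with
> $$f(x_k-tg_k)<f(x_k)-\beta t\|g_k\|^2.\tag{1}$$
>
> **Step 5.** Set $x_{k+1}=x_k-t_kg_k$ if this point is in $\mathcal D$. Otherwise choose $x_{k+1}\in\mathcal D$ within distance $\min\{t_k,\epsilon_k\}\|g_k\|$ of it, with $f(x_{k+1})\le f(x_k)-\beta t_k\|g_k\|^2$.
>
> **Step 6.** Increase $k$ by one and return to Step 1.

An iteration is *null* if it reduces the radius, and *serious* otherwise. The choice in Step 5 is assumed measurable, and $\mathcal F_k$ denotes the history before the $k$th sample. We discard the probability-zero event that some sampled point lies outside $\mathcal D$. Put
$$q:=\frac{\log\theta_\epsilon}{\log\theta_\nu},\qquad\text{so that}\qquad \frac{\epsilon_k}{\epsilon_0}=\Big(\frac{\nu_k}{\nu_0}\Big)^q .$$

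The shortest vector $g$ of $\operatorname{co}\{\xi_j\}$ satisfies
$$\xi_j^Tg\ge\|g\|^2\quad\text{for all }j,\tag{2}$$
with equality whenever $\xi_j$ has positive weight in a representation of $g$.

We also recall the global result [2, Theorem 3.3 and Section 4.1], as stated in [3, Theorem 3.1]. If $f$ is locally Lipschitz, bounded below and $C^1$ on an open set of full measure, then almost surely every cluster point of $\{x_k\}$ is Clarke stationary. It is used only to identify the limit in the next section.

## 3 Example

When $q>2$, a good iteration can leave the iterate close to a kink that is nevertheless outside the sampling ball. The method then zigzags with very short steps. Asl and Overton [11] analyzed the zigzagging of the gradient method on functions such as $\alpha|v|+w$. Here we tune the slope $\alpha$ so that the zigzag keeps its amplitude, and we bend the kink so that the zigzag recurs at every scale.

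**Proposition 3.1** *Let $n=3$ and fix any parameters of Algorithm 1 with $q>2$. There is a maximum $f$ of three convex $C^2$ functions, with unique minimizer $x_*=0$, such that:*

*i) the three gradients are affinely independent everywhere, the multipliers at $x_*$ are positive, and the weighted Hessian is positive definite on the line orthogonal to the gradients at $x_*$;*

*ii) there are $c>0$ and an open set $\Omega$, with $0$ in its closure, such that every run started in $\Omega\cap\mathcal D$ satisfies*
$$\liminf_{k\to\infty}k^{2/(q-2)}\Delta_k\ge c .$$

*Moreover, $x_k\to0$ almost surely.*

*Proof* Set
$$\vartheta=\frac{\gamma}{1+\gamma},\qquad \alpha=\Big(\frac{1-\beta}{1+\beta-2\vartheta}\Big)^{1/2},\qquad \eta=\frac13\Big(\frac12-\vartheta\Big)\in\Big(0,\frac16\Big).$$
Choose $b\in(0,1/12)$ with $3b\le\min\{\nu_0/\epsilon_0,1-\beta\}$ and $(1-2b)^q\ge1-\eta$. Put
$$A=\epsilon_0(3b/\nu_0)^q,\qquad B=\frac{3A}{\eta},\qquad K=\frac{B}{(1-b)^q-1+qb}>0 .$$
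Define $h\in C^2(\mathbb R)$ by $h(0)=h'(0)=0$ and
$$h''(u)=\min\{Kq(q-1)|u|^{q-2},\,b/\alpha\}.$$
Then $h(u)=K|u|^q$ near zero. For $x=(u,v,w)$, write $z=v-h(u)$ and $y=2w+bu^2$, and let
$$\phi_\pm(x)=w+bu^2\pm\alpha z,\qquad \phi_0(x)=-w .$$
These functions are convex and their Hessians have norm at most $3b$. Their maximum is
$$f(x)=\tfrac12\big(bu^2+\alpha|z|\big)+\tfrac12\big|\,y+\alpha|z|\,\big|.\tag{3}$$
Hence $0$ is the unique minimizer. The level sets are bounded, so the global result gives $x_k\to0$ almost surely.

The $(v,w)$-components of the three gradients are the constant vectors $(\pm\alpha,1)$ and $(0,-1)$. The multipliers at $0$ are $(\frac14,\frac14,\frac12)$ and the weighted Hessian is $\operatorname{diag}(b,0,0)$. This proves i).

**Two kinds of serious iterations.** Call a serious iteration *complete* if each of the three pieces is active at the iterate or at a sampled point. In any other serious iteration, the $(v,w)$-component of $g_k$ lies on a side of the triangle with vertices $(\pm\alpha,1),(0,-1)$. Thus $\|g_k\|$ is bounded below by a positive constant. Since $\|x_{k+1}-x_k\|\le2t_k\|g_k\|$, there is $C_0$ such that every iteration that is not complete satisfies
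$$\|x_{k+1}-x_k\|\le C_0(\Delta_k-\Delta_{k+1}).\tag{4}$$

Now consider a complete iteration and drop the index $k$. Combining one gradient of each piece with weights $(\frac14,\frac14,\frac12)$ gives $\|g\|\le\frac32b(|u|+\epsilon)$. Also $3b\epsilon\le(\nu_0/\epsilon_0)\epsilon\le\nu\le\|g\|$. Therefore
$$\nu\le\|g\|\le3b|u|,\qquad \epsilon\le A|u|^q.\tag{5}$$

**The effect of a complete iteration.** The following estimates hold uniformly as $u\to0$. Both $z$ and $y+\alpha|z|$ vanish somewhere in the sampling ball. At the iterate we therefore have
$$|z|\le2\epsilon,\qquad y=O(\epsilon),\qquad f(x)=O(u^2).\tag{6}$$
Since $g\to0$, the total weights of the three pieces in $g=(g_u,g_v,g_w)$ tend to $(\frac14,\frac14,\frac12)$. In particular, $g_u=(b+o(1))u$. The equality case of (2) gives $\nabla\phi_i(x)^Tg=\|g\|^2+O(\epsilon|u|)$ for each piece, with no error term for $\phi_0$. Consequently,
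$$g_w=-\|g\|^2,\qquad g_v=h'(u)g_u+O(\epsilon|u|),\qquad \|g\|^2=(b^2+o(1))u^2 .$$
Each piece satisfies $\phi_i(x-g)\le f(x)-(1-\frac32b-o(1))\|g\|^2$, so the unit step is accepted. At $x^+=x-g$,
$$y^+=y-2g_w-2bug_u+bg_u^2,$$
$$z^+=z-\big[h(u-g_u)-h(u)+h'(u)g_u\big]+O(\epsilon|u|).$$
The bracket equals $(B+o(1))|u|^q$. Using (5), (6) and $3A=\eta B$, we obtain, for small $u$,
$$u^+=(1-b+o(1))u,\qquad y^+=(b^3+o(1))u^2,\qquad \big||z^+|-B|u|^q\big|\le\eta B|u|^q.\tag{7}$$
In particular $x^+\in\mathcal D$, so $x^+$ is the next iterate.

**Selecting complete iterations.** Let $\Omega=\{x: f(x)<\delta_0,\ |u|>C_0f(x)\}$, with $\delta_0>0$ small. This open set contains $(u,0,0)$ for all small $u\ne0$. By (3), a run started in $\Omega$ has $bu_k^2/2<\delta_0$ for all $k$, so the estimates above apply throughout.

The quantity $|u_k|-C_0\Delta_k$ is positive initially. By (6) and (7), it is positive after each complete iteration. By (4), it does not decrease in other iterations. If there are only finitely many complete iterations, then $|u_k|$, and hence $\Delta_k$, stays away from zero, and ii) holds.

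Assume there are infinitely many. By (4), (6) and (7), the ratio between the values of $|u|$ at consecutive complete iterations lies in $[1-2b,1-b/2]$. Given a sufficiently small $t\in\{1,\gamma,\gamma^2,\dots\}$, take the first complete iteration with $B|u|^q\le\alpha t/2$, and let $U$ be its value of $|u|$. Then
$$(1-\eta)\frac{\alpha t}2\le BU^q\le\frac{\alpha t}2,\qquad \Big|\frac{|z^+|}{\alpha t}-\frac12\Big|\le\eta,\qquad \epsilon\le\frac{\eta\alpha t}6.\tag{8}$$

**The zigzag.** With this radius and tolerance, consider an iterate such that
$$|u|\le2U,\qquad y\ge\tfrac12b^3U^2,\qquad \Big|\frac{|z|}{\alpha t}-\frac12\Big|\le2\eta.\tag{9}$$
Here $|z|>2\epsilon$ and $\epsilon=o(U^2)$, so only $\phi_{\operatorname{sign}z}$ is active in the sampling ball. Whatever the sample,
$$g=(O(U),\ \alpha\operatorname{sign}z,\ 1),$$
and the iteration is serious because $\nu\le3bU<1$. For $\tau\in[t,1]$ we have $|z(x-\tau g)|=\alpha\tau-|z|+O(\tau U^q)$. Writing $F=\max\{\phi_+,\phi_-\}$, we find
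$$\begin{aligned}F(x-\tau g)-f(x)+\beta\tau\|g\|^2&=-\tau+\alpha(\alpha\tau-2|z|)+\beta\tau(1+\alpha^2)+O(\tau U^2)\\&=2\alpha^2\tau\Big[\vartheta-\frac{|z|}{\alpha\tau}+O(U^2)\Big].\end{aligned}$$
The last condition in (9) reads $\vartheta+\eta\le|z|/(\alpha t)\le\vartheta/\gamma-\eta$. For small $U$, the bracket is therefore positive for all $\tau\ge t/\gamma$ and negative for $\tau=t$. We have $f\ge F$ everywhere, with equality at $x-tg$, where $y$ is still positive. Thus the line search returns exactly $t$, and the new point lies in $\mathcal D$.

This step changes $u$ and $y$ by $O(U^q)$. It replaces $|z|/(\alpha t)$ by $1-|z|/(\alpha t)+O(U^q)$, so the distance of this ratio from $\frac12$ also changes by $O(U^q)$. By (7) and (8), conditions (9) persist from $x^+$ for at least $\lfloor cU^{2-q}\rfloor$ iterations, with $c$ independent of $t$. During these iterations $f\ge y/2$. By monotonicity,
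$$\Delta_k\ge\tfrac14b^3U^2\qquad\text{for all }k\le cU^{2-q}.$$
By (8), for each large $k$ we can choose $t$ so that $k\le cU^{2-q}\le Ck$. This gives ii). □

The function satisfies the hypotheses that [4] places on the objective. There is no conflict with the theorem of [4], which concerns only the complete iterations: in this example they become increasingly rare.

## 4 Convergence results

Fix a stationary point $x_*$. We normalize $x_*=0$ and $f(0)=0$. In local arguments we discard the pieces that are inactive at $0$ and index the others by $1,\dots,p$. Put $a_i=\nabla\phi_i(0)$ and $H_i=\nabla^2\phi_i(0)$, and define
$$\Lambda=\Big\{\lambda\ge0:\sum_i\lambda_i=1,\ \sum_i\lambda_ia_i=0\Big\},\qquad \mathcal C=\{d:a_i^Td\le0\ \ \forall i\},$$
$$Q_i(d)=\max\{d^TH_jd: a_j=a_i\}.$$
Stationarity means that $\Lambda\neq\emptyset$. The following two assumptions hold throughout this section.

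**Assumption 1** *Each $a_i$ is a vertex of $\operatorname{co}\{a_1,\dots,a_p\}$. Repetitions are allowed.*

**Assumption 2** *For all $\lambda\in\Lambda$ and $d\in\mathcal C\setminus\{0\}$, we have $\sum_i\lambda_iQ_i(d)>0$.*

When the $a_i$ are distinct, Assumption 2 is the second-order sufficient condition imposed on every multiplier, as in Robinson [12].

**Definition 4.1** The point $x_*$ is *nondegenerate* if the $a_i$ are distinct, $\Lambda$ contains a strictly positive vector, and the affine hull of $\{\nabla\phi_i(x)\}_{i=1}^p$ has constant dimension for $x$ near $x_*$.

Affine independence of the $a_i$ implies Assumption 1. If the multipliers are also positive, then $x_*$ is nondegenerate, $\mathcal C$ is the smooth subspace $U(x_*)$ of [4], and Assumption 2 is exactly condition (6) of [4]. We allow $U(x_*)=\{0\}$, which is excluded there.

When a multiplier vanishes, $\mathcal C$ can be larger than $U(x_*)$, and a condition on $U(x_*)$ alone does not suffice. For instance, for $f(\xi)=\max\{\xi^4,-\xi\}$ and small $\xi_0>0$, every run satisfies $\xi_{k+1}\ge\xi_k-4\xi_k^3$ and is sublinear.

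We work in $\mathcal N=\mathcal B(0,4\delta)$, where $L,M\ge1$ bound the norms of the gradients and Hessians of the pieces, respectively. The radius $\delta\le1/L$ will be reduced finitely many times. Define
$$\psi_i=\max\{\phi_j:a_j=a_i\},\qquad e_i=f-\psi_i\ge0 .$$
The function $\psi_i(x)-a_i^Tx$ equals $\frac12Q_i(x)+o(\|x\|^2)$. On $\mathcal N$ it is at most $\frac M2\|x\|^2$, and it is $Ms$-Lipschitz on $\mathcal B(0,s)\subset\mathcal N$. The constants in the following lemmas do not depend on $\epsilon_0,\nu_0,\theta_\epsilon,\theta_\nu$.

We begin with growth estimates. The first inequality in (10) is the growth property studied in [6,7], and we verify it by a limiting argument like those in [5,7].

**Lemma 4.1** *There are $\mu>0$ and $C_1\ge1$ such that, for small $\delta$, $f\ge\mu\|\cdot\|^2$ on $\mathcal N$ and*
$$\|x\|\le C_1(r+\|g\|),\qquad f(x)\le C_1(r+\|g\|^2)\tag{10}$$
*whenever $\|x\|\le\delta$, $0<r\le\delta$ and $g\in\operatorname{co}\nabla f(\mathcal B(x,r)\cap\mathcal D)$.*

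*Proof* If quadratic growth fails, there are $x^l\to0$ with $x^l/\|x^l\|\to d$ and $f(x^l)\le o(\|x^l\|^2)$. Then $d\in\mathcal C$. For $\lambda\in\Lambda$,
$$f(x^l)\ge\sum_i\lambda_i\psi_i(x^l)=\tfrac12\|x^l\|^2\Big(\sum_i\lambda_iQ_i(d)+o(1)\Big),$$
which contradicts Assumption 2.

If the first inequality in (10) fails, there are admissible $x^l\to0$, $r^l$ and $g^l$ with $r^l+\|g^l\|=o(\|x^l\|)$. Write $g^l$ as a convex combination of gradients of pieces active at points of $\mathcal B(x^l,r^l)$, and let $\lambda_i^l$ be the total weight of piece $i$. Along a subsequence, $\lambda^l$ has a fixed support $J$, $\lambda^l\to\lambda\in\Lambda$, and $x^l/\|x^l\|\to d$.

Each $i\in J$ is active at points of the form $\|x^l\|(d+o(1))$. First-order comparison with all pieces gives $a_i^Td=\max_ja_j^Td$. Second-order comparison with the pieces that have $a_j=a_i$ gives $d^TH_id=Q_i(d)$. Since $\sum_i\lambda_ia_i=0$, it follows that $d\in\mathcal C$ and $a_i^Td=0$ for all $i\in J$. Hence
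$$\frac{d^Tg^l}{\|x^l\|}\to\sum_i\lambda_iQ_i(d)>0,$$
a contradiction.

Finally, let $y\in\mathcal B(x,r)\cap\mathcal D$. Expanding an active piece about $y$ and evaluating it at $0$ gives $f(y)\le\nabla f(y)^Ty+\frac M2\|y\|^2$. Thus
$$f(x)\le\nabla f(y)^Tx+2Lr+\tfrac M2(\|x\|+r)^2 .$$
Taking convex combinations replaces $\nabla f(y)$ by $g$. The second inequality in (10) now follows from the first, after enlarging $C_1$. □

The next lemma is where Assumption 1 enters. An *$i$-ball* is a ball at each point of which every active index $j$ satisfies $a_j=a_i$.

**Lemma 4.2** *There are $\kappa,\omega\in(0,\frac12]$ such that, for small $\delta$, every ball $\mathcal B(z,r)\subset\mathcal N$ with $e_i(z)\le\kappa r$ contains an $i$-ball of radius $\omega r$.*

*Proof* Since each $a_i$ is a vertex, there are unit vectors $d_i$ and $\kappa\in(0,\frac12]$ such that $(\nabla\phi_l-\nabla\phi_j)^Td_i\ge4\kappa$ on $\mathcal N$ whenever $a_l=a_i\ne a_j$. Choose $l$ attaining $\psi_i(z)$. At $z+\frac r2d_i$ we have $\phi_l-\phi_j\ge\kappa r$ for all such $j$. These differences are $2L$-Lipschitz, so they stay positive on the ball of radius $\kappa r/(4L)$ about that point. □

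We now show that a sample of any bounded size may be prescribed, although the algorithm draws only $m$ points. As in [1,2], the tool is Carathéodory's theorem. Given $x\in\mathcal D$ and balls $B_1,\dots,B_N$, say that they *produce* $g$ if $g$ is the shortest vector of $\operatorname{co}\{\nabla f(x),\nabla f(y_1),\dots,\nabla f(y_N)\}$ for some $y_j\in B_j\cap\mathcal D$.

**Lemma 4.3** *Let $B_1,\dots,B_N\subset\mathcal B(x_k,\epsilon_k)$ have radii at least $\sigma\epsilon_k$. If every vector they produce lies in a Borel set $\mathcal A$, then*
$$\mathbb P(g_k\in\mathcal A\mid\mathcal F_k)\ge\sigma^{nN'}\binom{N'}{m}^{-1},\qquad N'=\max\{N,m\}.$$

*Proof* Draw $N'$ independent uniform points $y_j$ from $\mathcal B(x_k,\epsilon_k)$. Here and in the definition of "produce", a list of fewer than $m$ balls is understood to be padded by repeating $B_1$. With probability at least $\sigma^{nN'}$, each $y_j$ lies in its ball, and the resulting shortest vector is in $\mathcal A$.

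That vector is a convex combination of at most $n+1\le m$ of the gradients. It is therefore also the shortest vector generated by $x_k$ and some $m$ of the points. Each fixed subset of $m$ points is distributed as the sample of Step 1, and a union bound finishes the proof. □

A sufficiently dense sample gives an approximate form of Goldstein's descent inequality [13]. The point is that the error is of second order, while the number of balls does not depend on the scale.

**Lemma 4.4** *For each $\eta>0$ there are $N$ and $\sigma>0$ with the following property. If $x\in\mathcal D$, $\|x\|\le\delta$ and $0<r\le\delta$, then $\mathcal B(x,r)$ contains $N$ balls of radius $\sigma r$ such that every nonzero $g$ they produce satisfies*
$$f\Big(x-s\frac g{\|g\|}\Big)\le f(x)-s\|g\|+\eta r(\|x\|+r),\qquad0\le s\le r/2 .$$

*Proof* Choose an integer $\ell\ge M/(4\eta)$, and then $\zeta\in(0,\frac12)$ with $4M\ell\zeta\le\eta$. Take a finite family of equal balls in the unit ball such that every ball of radius $\omega\zeta$ in the unit ball contains a member. Translate and scale this family to $\mathcal B(x,r)$.

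Let $d=-g/\|g\|$ and $h=s/\ell$. Consider consecutive points $z-hd$ and $z$ of the subdivision of $[x,x+sd]$ into $\ell$ equal parts, and let $i$ be active at $z$. By Lemma 4.2, one of the chosen points $y$ lies in an $i$-ball inside $\mathcal B(z,\zeta r)$. Let $j$ be active at $y$, so that $a_j=a_i$. The linear part of $\psi_i$ cancels when increments are compared, and so
$$\begin{aligned}f(z)-f(z-hd)&\le\psi_i(z)-\psi_i(z-hd)\\&\le\psi_i(y)-\psi_i(y-hd)+2M\zeta r(\|x\|+r)\\&\le\phi_j(y)-\phi_j(y-hd)+2M\zeta r(\|x\|+r)\\&\le-h\|g\|+\tfrac M2h^2+2M\zeta r(\|x\|+r).\end{aligned}$$
The last line uses (2). Summing the $\ell$ inequalities proves the lemma. □

Choose $\chi>0$ such that, for each nonempty index set $J$, the distance from $0$ to $\operatorname{co}\{a_i:i\in J\}$ is either zero or at least $2\chi$. Reduce $\delta$ so that $\|\nabla\phi_i-a_i\|\le(1-\beta)\chi/4$ on $\mathcal N$. A state $(x,\epsilon,\nu)$ of the algorithm is *local* if $\|x\|\le\delta$, $\epsilon\le\delta$ and $\nu\le\chi$.

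The next lemma shows that samples which miss some of the pieces can be useful.

**Lemma 4.5** *At a local state, suppose that $0<s\le\kappa\epsilon$ and $0\notin\operatorname{co}\{a_i:e_i(x)\le s\}$. With probability bounded below by a positive constant, the iteration is serious and decreases $f$ by at least $cs$.*

*Proof* Let $J=\{i:e_i(x)\le s\}$. For each $i\in J$, take an $i$-ball of radius $\omega\epsilon$ in $\mathcal B(x,\epsilon)$, and let $g$ be produced by these balls. Every gradient involved, including $\nabla f(x)$, is within $(1-\beta)\chi/4$ of some $a_i$ with $i\in J$. Hence $\nu\le\chi\le\|g\|\le L$.

For $i\in J$, (2) shows that throughout $\mathcal N$,
$$\nabla\phi_i^Tg\ge\|g\|^2-\tfrac12(1-\beta)\chi\|g\|>\beta\|g\|^2 .$$
Let $0<t\le s/(2L^2)$, so that $x-tg\in\mathcal N$. For $i\notin J$,
$$\phi_i(x-tg)<f(x)-s+tL^2\le f(x)-\beta t\|g\|^2 .$$
Thus (1) holds for all such $t$, and the decrease is at least $\beta\gamma\chi^2s/(2L^2)$. Lemma 4.3 gives the probability bound. □

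We can now describe the progress available at every local state. The alternative in the proof of iv), between a step towards the kinks and a step along them, parallels the normal and tangent steps of [8].

**Lemma 4.6** *Let $\rho=\mu/64$. For small $\delta$, there are $\pi_0,c\in(0,1)$ such that, at any local state, each of the following conclusions holds with probability at least $\pi_0$ under the stated condition.*

*i) If $f(x)\le\rho\epsilon^2$, the iteration is null.*

*ii) If $f(x)>M\|x\|^2$, the iteration is serious and decreases $f$ by at least $c\min\{f(x),\epsilon\}$.*

*iii) If $\rho\epsilon^2<f(x)\le M\|x\|^2$, the iteration is null or decreases $f$ by at least $c\,\epsilon\sqrt{f(x)}$.*

*iv) If $\rho\epsilon^2<f(x)\le M\|x\|^2$ and $x_*$ is nondegenerate, the iteration is null or decreases $f$ by at least $c\min\{f(x),\epsilon\}$.*

*Proof* By Lemma 4.3, it suffices to exhibit boundedly many balls, with radii at least a fixed multiple of $\epsilon$, that produce only vectors with the desired effect.

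i) Apply Lemma 4.4 with $r=\epsilon$ and $\eta=\rho$. Quadratic growth gives $\|x\|\le\epsilon/8$. If a nonzero $g$ were produced, the point $z=x-\frac\epsilon2g/\|g\|$ would satisfy
$$4\rho\epsilon^2=\mu\epsilon^2/16\le f(z)\le3\rho\epsilon^2 .$$
So only $g=0$ is produced.

ii) Let $s=\min\{f(x)/2,\kappa\epsilon\}$. If some $\lambda\in\Lambda$ were supported on $\{i:e_i(x)\le s\}$, then
$$f(x)/2\le\sum_i\lambda_i\psi_i(x)\le\tfrac M2\|x\|^2,$$
contrary to the hypothesis. Hence Lemma 4.5 applies.

iii) Let
$$r=\epsilon\min\Big\{1,\frac{(1-\beta)\sqrt{\rho/M}}{4MC_1}\Big\}\le\frac{(1-\beta)\|x\|}{4MC_1}.$$
By (10), every $g$ produced by balls in $\mathcal B(x,r)$ satisfies
$$\|g\|\ge\frac{\|x\|}{2C_1}\ge\frac{2Mr}{1-\beta}\ge r.\tag{11}$$
Use the balls of Lemma 4.4 with $\eta=(1-\beta)\gamma/(4C_1+2)$. Some trial step $t$ has $s:=t\|g\|\in(\gamma r/2,r/2]$. By (11),
$$\eta r(\|x\|+r)\le\tfrac12(1-\beta)\gamma r\|g\|<(1-\beta)s\|g\|,$$
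so $t$ satisfies (1). A serious iteration then decreases $f$ by at least $\beta s\|g\|\ge c\,\epsilon\sqrt{f(x)}$.

iv) We first show that there is $C_2\ge1$ such that, for $x$ near $0$,
$$0\in\operatorname{co}\{a_i:i\in J\}\quad\Longrightarrow\quad\max_ie_i(x)\le C_2\max_{i\in J}e_i(x).\tag{12}$$
The map $\Phi=(\phi_i-\phi_p)_{i<p}$ has constant rank. By the rank theorem, it maps a neighborhood of $0$ into a $C^1$ manifold whose tangent space at $\Phi(0)=0$ is the range of $D\Phi(0)$. Fix a positive $\bar\lambda\in\Lambda$ and some $\lambda\in\Lambda$ supported on $J$. The vector $(\bar\lambda_i-\lambda_i)_{i<p}$ is orthogonal to that range. Since $e_i=f-\phi_i$ here,
$$\sum_i(\bar\lambda_i-\lambda_i)e_i(x)=o(\|\Phi(x)\|)=o\big(\max_ie_i(x)\big).$$
As $\bar\lambda>0$ and there are finitely many sets $J$, (12) follows.

Take $r$ as in iii). If $\max_ie_i(x)>\kappa r$, then by (12) Lemma 4.5 applies with $s=\kappa r/C_2$, and gives a decrease of at least $c\epsilon$.

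Otherwise $\mathcal B(x,r)$ contains an $i$-ball of radius $\omega r$ for every $i$. For any $g$ these balls produce, (2) and (11) give
$$\nabla\phi_i(x)^Tg\ge\|g\|^2-Mr\|g\|\ge\tfrac12(1+\beta)\|g\|^2\quad\text{for all }i.$$
Combining the sampled gradients with weights $\bar\lambda$ shows that $\|g\|\le2M\delta$. Thus, for $0<t\le(1-\beta)/(2M)$, the point $x-tg$ lies in $\mathcal N$, and Taylor's theorem gives (1). A serious iteration decreases $f$ by at least $\beta\gamma(1-\beta)\|g\|^2/(2M)$. By (11), this is at least $cf(x)$. □

We are ready for the main result. As in [4], it concerns runs that converge to $x_*$.

**Theorem 4.1** *Let Assumptions 1 and 2 hold, and run Algorithm 1 with any $m\ge n+1$, $\beta,\gamma\in(0,1)$ and $\epsilon_0,\nu_0>0$. The following statements hold almost surely on the event $\{x_k\to x_*\}$, with deterministic constants $R<1$ and $C<\infty$.*

*(a) If $x_*$ is nondegenerate and $\theta_\epsilon\ge\theta_\nu^2$, then*
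$$\limsup_{k\to\infty}\,[f(x_k)-f(x_*)]^{1/k}\le R.\tag{13}$$

*(b) If $x_*$ is nondegenerate and $\theta_\epsilon=\theta_\nu^q$ with $q>2$, then*
$$\limsup_{k\to\infty}\,k^{2/(q-2)}[f(x_k)-f(x_*)]\le C .$$

*(c) Without nondegeneracy, (13) holds whenever $\theta_\epsilon\ge\max\{\theta_\nu,\theta_0\}$, where $\theta_0<1$ depends only on $f$, $x_*$, $m$, $\beta$, $\gamma$ and $\nu_0/\epsilon_0$. If all active gradients vanish at $x_*$, one can take $\theta_0=0$.*

By Proposition 3.1, neither the range of parameters in (a) nor the exponent in (b) can be improved.

*Proof* We use the martingale strong law [14, Theorem 2.18]: if martingale differences $\xi_j$ satisfy $\sum_{j\ge1}\mathbb E\xi_j^2/j^2<\infty$, then $\sum_{j<k}\xi_j=o(k)$ almost surely. In particular, for events $S_j\in\mathcal F_{j+1}$,
$$\sum_{j<k}\mathbf 1_{S_j}=\sum_{j<k}\mathbb P(S_j\mid\mathcal F_j)+o(k).\tag{14}$$
Assertions about sample paths below are understood almost surely on $\{x_k\to0\}$, where $\Delta_k\downarrow0$.

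**The radius controls the gap.** Suppose that $\epsilon_k$ is eventually equal to some $\bar\epsilon>0$. The proof of Lemma 4.6 i), with $\min\{\bar\epsilon,\delta\}$ in place of $\epsilon$, bounds $\mathbb P(g_k=0\mid\mathcal F_k)$ away from zero for large $k$. By (14) there are infinitely many null iterations, a contradiction. Thus $\epsilon_k,\nu_k\to0$, and the state is eventually local.

Put $\bar q=\max\{1,q/2\}$. At a local null iteration, (10) gives
$$\Delta_k\le C_1(\epsilon_k+\nu_k^2)\le C\epsilon_{k+1}^{1/\bar q}.$$
Between null iterations the radius is constant and the gap decreases. Hence
$$\Delta_k^{\bar q}\le C\epsilon_k\quad\text{for all large }k.\tag{15}$$

**A counting principle.** Given a constant $c_0\in(0,1)$, call iteration $j$ *successful* if it is null or $\Delta_{j+1}\le\Delta_j-c_0\Delta_j^{\bar q}$. We claim it suffices to find deterministic $c_0,\sigma>0$ such that, for large $k$, at least $2\sigma k$ of the first $k$ iterations are successful.

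If at least $\sigma k$ of them are null, then (15) gives $\Delta_k^{\bar q}\le C\theta_\epsilon^{\sigma k}$. Otherwise at least $\sigma k$ satisfy the decrease inequality. For $\bar q=1$ this gives $\Delta_k\le(1-c_0)^{\sigma k}\Delta_0$. For $\bar q>1$ and $\Delta_k>0$, each such iteration increases $\Delta_j^{1-\bar q}$ by at least $c_0(\bar q-1)$, so
$$\Delta_k\le[c_0(\bar q-1)\sigma k]^{-2/(q-2)} .$$
This proves the claim.

**Proof of (a) and (b).** Cases i), ii) and iv) of Lemma 4.6 cover all local states. By (15), $\min\{\Delta_k,\epsilon_k\}\ge c\Delta_k^{\bar q}$ for large $k$. For a suitable $c_0$, every late iteration is therefore successful with conditional probability at least $\pi_0$. Now apply (14) and the counting principle.

**Proof of (c).** Here $\bar q=1$ and $\nu_k\le(\nu_0/\epsilon_0)\epsilon_k$. Lemma 4.6 iii) gives a fixed relative decrease only when the gap is $O(\epsilon_k^2)$. We show that this happens with positive frequency, using a drift argument of Foster–Lyapunov type. Define
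$$X_k=\frac{\sqrt{\max\{\Delta_k,0\}}}{\epsilon_k},\qquad T=C_1\Big(1+\frac{\nu_0}{\epsilon_0}\Big),\qquad\bar X=\max\{1,\sqrt\rho,\sqrt M\,T\}.$$
We always have $X_{k+1}\le X_k/\theta_\epsilon$. Consider a local state with $X_k>\bar X$, and let $l\in\{1,3\}$.

Suppose first that $\|x_k\|\le T\epsilon_k$. Then $M\|x_k\|^2<\Delta_k\le LT\epsilon_k$. By Lemma 4.6 ii), with probability at least $\pi_0$ we have $X_{k+1}\le(1-c_1)X_k$, where $c_1\in(0,1)$ does not depend on $\theta_\epsilon$ or $\theta_\nu$. Define $\theta_0$ by $\theta_0^{-3}=1+\pi_0c_1/2$. Then
$$\mathbb E[X_{k+1}^l\mid\mathcal F_k]\le(\theta_\epsilon^{-3}-\pi_0c_1)X_k^l\le(1-\pi_0c_1/2)X_k^l .$$
If all the $a_i$ vanish, then $f\le\frac M2\|\cdot\|^2$ on $\mathcal N$. In that situation this case cannot occur and $\theta_0$ is not needed.

Suppose next that $\|x_k\|>T\epsilon_k$. By (10) the iteration cannot be null, so $X_{k+1}\le X_k$. We have $\Delta_k>\rho\epsilon_k^2$ and $\epsilon_k\le\sqrt{\Delta_k}\le1$. Lemma 4.6 ii) or iii) therefore gives a decrease of at least $c\,\epsilon_k\sqrt{\Delta_k}$ with probability at least $\pi_0$. On that event, $X_{k+1}\le X_k-c/2$.

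Combine these two cases with the bound $X_{k+1}\le\bar X/\theta_\epsilon$, valid when $X_k\le\bar X$. We obtain constants $c_2,C_3>0$ such that, at every local state,
$$\mathbb E[X_{k+1}^l\mid\mathcal F_k]\le X_k^l-c_2X_k^{l-1}+C_3\mathbf 1_{\{X_k\le\bar X\}},\qquad l=1,3.\tag{16}$$

Fix $k_0\ge1$, and let $\tau$ be the first $k\ge k_0$ at which the state is not local. Each $X_k$ is bounded by $X_0\theta_\epsilon^{-k}$, so all expectations are finite. Summing (16) with $l=3$ for the stopped process gives
$$\sum_{j=k_0}^k\mathbb E[X_j^2\mathbf 1_{\{j<\tau\}}]=O(k),\qquad\text{and hence}\qquad\sum_{j\ge k_0}\frac{\mathbb E[X_j^2\mathbf 1_{\{j<\tau\}}]}{j^2}<\infty .$$
Since $0\le X_{j+1}\le X_j/\theta_\epsilon$, the strong law applies to the differences $(X_{j+1}-\mathbb E[X_{j+1}\mid\mathcal F_j])\mathbf 1_{\{j<\tau\}}$. On $\{\tau=\infty\}$, summing (16) with $l=1$ now yields
$$0\le X_k\le X_{k_0}-c_2(k-k_0)+C_3\,\#\{k_0\le j<k:X_j\le\bar X\}+o(k).$$
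We have $\tau=\infty$ for some $k_0$. Thus the indices with $X_j\le\bar X$ have lower density at least $c_2/C_3$.

At a local state with $X_j\le\bar X$, both $\min\{\Delta_j,\epsilon_j\}$ and $\epsilon_j\sqrt{\Delta_j}$ are at least $\Delta_j/\bar X^2$. By Lemma 4.6 i)–iii), such an iteration is successful with conditional probability at least $\pi_0$, for $c_0=c/\bar X^2$. Equation (14) and the counting principle complete the proof. □

## 5 Practical implications

An iteration uses at most $m+1$ gradients, and $m=n+1$ is allowed however many pieces are active. In cases (a) and (c), accuracy $\varepsilon$ is therefore reached after $O(\log(1/\varepsilon))$ gradient evaluations as $\varepsilon\downarrow0$. By quadratic growth, $\|x_k-x_*\|$ also converges R-linearly.

The theorem suggests choosing
$$\theta_\epsilon\ge\theta_\nu^2,$$
a rule that involves no problem constants. For the exponent $q=2.25$ used in the experiments of [4], the worst-case gap at nondegenerate minimizers is of order $k^{-8}$. This is a worst-case statement, and particular functions may behave better.

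Two classes of problems outside the scope of [4] are covered.

- **Smooth plus polyhedral functions.** Let $f$ be the sum of a $C^2$ function and a finite convex polyhedral function, as in $\ell_1$ regularization. Near $x_*$ one piece for each vertex of the subdifferential suffices, and all pieces have the same Hessian. Assumption 1 holds automatically, and Assumption 2 is equivalent to quadratic growth. Under that condition, part (c) applies. Parts (a) and (b) apply if, in addition, $0$ is in the relative interior of the subdifferential.

- **Vanishing active gradients.** If all active gradients vanish at $x_*$, Assumption 1 is trivial and Assumption 2 is again equivalent to quadratic growth. Part (c) gives linear convergence for every $\theta_\epsilon\ge\theta_\nu$. This includes MAXQ, $f(x)=\max_i\xi_i^2$ for $x=(\xi_1,\dots,\xi_n)$, which is used in [4] to illustrate the failure of affine independence.

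## 6 Conclusions

We have replaced a conditional estimate for single iterations by almost sure rates for the entire GS sequence. At nondegenerate minimizers the classification is complete: linear convergence is guaranteed exactly when $\theta_\epsilon\ge\theta_\nu^2$, and otherwise the worst-case order is $k^{-2/(q-2)}$. Linear convergence also holds at a broad class of degenerate minimizers.

The constants come from crude probability bounds that deteriorate quickly with the dimension, and we do not claim that they are sharp. For degenerate minimizers, we have not determined whether the restriction $\theta_\epsilon\ge\theta_0$ is necessary, nor the exact rate when $q>1$.
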